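# The Value of Learning the Transport Cost in Distributionally Robust Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blanchet, Kang, Zhang and Murthy (2017) proposed to learn the transport cost of a distributionally robust optimization (DRO) problem from the labels. We determine what this step is worth in Gaussian multi-index classification with $n$ samples in dimension $d$. Every cost, however irregular, determines a list of $\exp(O(\log^2 n))$ low-rank Mahalanobis costs, and it guarantees essentially no more than the best cost on that list. Hence no cost chosen without the labels guarantees a nontrivial risk from $\exp(o(\sqrt d))$ samples. In contrast, for balanced single-index models with distinct class means, metric learning followed by DRO attains the Bayes risk as soon as $n/d\to\infty$. Between these extremes, we find the exact value of selecting among $e^{\tau d}$ costs. For general distributions, we characterize the power of costs chosen without the labels by a communication complexity.

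## 1. Introduction

Given a sample $(X_i,Y_i)_{i=1}^n$ with empirical law $P_n$, a DRO estimator based on optimal transport minimizes

$$V(f)=\sup_{Q\in\mathcal U_{c,\delta}(P_n)}\mathbb E_Q\,\ell(f(X),Y) \tag{1}$$

over predictors $f$. Here $\mathcal U_{c,\delta}(P_n)$ consists of the laws that can be reached from $P_n$ with budget $\delta$, when moving a unit of mass from $z$ to $z'$ costs $c(z,z')$.

Blanchet, Kang, Zhang and Murthy (2017) suggested fitting $c$ by metric learning. They identified the resulting estimators with adaptive regularization and reported good empirical performance. In one of their motivating examples the label depends on a single direction of $X$, and the learned Mahalanobis cost makes that direction expensive for the adversary. Their proposal raises three questions. Could a clever cost that ignores the labels do as well? Is anything lost by using Mahalanobis costs? How much must the cost learn?

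There are two natural senses in which an uncertainty set guarantees a risk level.

- **As a certificate.** If the set contains the true law, then $V(f)$ bounds the risk of $f$. This applies to any class of predictors.
- **Through its solutions.** For any radius, one can minimize (1) over all predictors and ask that every solution have small risk. This measures what the uncertainty set contributes without help from a model class.

We answer the three questions in both senses when $X$ is standard Gaussian and the label depends on a fixed number of unknown directions. Theorems 1 and 2 reduce an arbitrary cost to a quasi-polynomial list of Mahalanobis costs. The cost need not be a metric, symmetric, continuous or finite.

Theorem 3 then gives the best guarantee obtainable when the labels are used to select among $e^{\tau d}$ costs. For noiseless halfspaces and $d\ll n\le \exp(o(\sqrt d))$, the best guaranteed error probability converges to

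$$\frac1\pi\arcsin\big(e^{-\tau}\big). \tag{2}$$

Within this wide range the sample size plays no role. Cross-validating the radius together with $e^{o(d)}$ candidate costs guarantees nothing beyond random guessing. Theorem 4 shows that the metric-learning program of Blanchet et al., applied to all pairs, drives the same error to zero when $n/d\to\infty$. Finally, Theorem 5 treats arbitrary atomless covariate laws and arbitrary families of targets.

For a norm cost, it is well known that a ball containing the true law suffers from the curse of dimensionality; see Mohajerin Esfahani and Kuhn (2018). Blanchet, Kang and Murthy (2019) and Gao (2023) avoid it by giving up that containment and relying on the model class. Birrell and Shen (2026) prove guarantees for general given costs. Richer or data-dependent costs are studied by Blanchet, Murthy and Zhang (2022), Wang et al. (2025) and Zhou et al. (2026).

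Closest to our question, Ohnemus et al. (2025) minimize the robust value over a family of costs, subject to containing the true law. They prove convergence of their algorithm to a critical point. We know of no earlier result that identifies the best guarantee over all costs, or that shows a superpolynomial gain from learning the cost.

## 2. Cost Selection as Communication: Intuition and Interpretations

Call a cost *label-blind* if it is chosen without seeing $Y_1,\dots,Y_n$. It may depend on the covariates, their law, unlabeled data and auxiliary randomness. As a function, it may also treat the two labels differently. Geodesic costs fitted to unlabeled data are label-blind. So are the $\{0,\infty\}$-valued costs that express adversarial training with prescribed perturbation sets.

By duality, each training point in a classification problem claims a region for its label. The region is a sublevel set of the cost, so it belongs to a family fixed in advance. The optimization decides which claims to honor, and honored claims of opposite signs must be disjoint.

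Suppose Alice knows the honored claims and Bob knows a test point. Disjointness lets them agree on a compatible prediction after exchanging $O(\log^2 n)$ bits, by the halving protocol of Aho, Ullman and Yannakakis (1983) and Yannakakis (1991). Such a conversation cuts the space into few cells. On a typical cell, a Gaussian vector remains nearly Gaussian outside $O(\log^2 n)$ directions. These directions generate the list in Theorem 1.

The last step uses the entropy argument behind Chang's lemma (Impagliazzo, Moore and Russell, 2014). It is a relative of the Gap-Hamming bounds of Chakrabarti and Regev (2012) and Vidick (2012). Communication complexity is known to limit fixed kernels (Linial and Shraibman, 2009), and conflicts between oppositely labeled points underlie the bounds of Bhagoji, Cullina and Mittal (2019).

The obstruction is specific to transport. For noiseless halfspaces, consider the laws with standard Gaussian covariates that satisfy $|\mathbb E_Q YX-\mathbb E_{P_n}YX|\le\delta$. The shape of this moment set ignores the labels, yet it certifies a vanishing error when $\sqrt{d/n}\ll\delta\ll1$. The obstruction also differs from the usual covering bound $e^{\Omega(d)}$, which a label-blind cost can beat (Theorem 6).

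## 3. Background on Optimal Transport, Multi-Index Models and Protocols

### 3.1 Costs, losses and uncertainty sets

Let $\mathcal X$ be a Polish space and $\mathcal Z=\mathcal X\times\{-1,1\}$. A *cost* is any Borel function $c:\mathcal Z^2\to[0,\infty]$ with $c(z,z)=0$. For data $z_i=(x_i,y_i)$ and $\delta>0$, set

$$\mathcal U_{c,\delta}(P_n)=\Big\{\frac1n\sum_{i=1}^n Q_i:\ \frac1n\sum_{i=1}^n\mathbb E_{Q_i}c(z_i,Z)\le\delta\Big\},$$

where the $Q_i$ are probability measures on $\mathcal Z$.

Predictions lie in a compact set $\mathcal A\subset[-\infty,\infty]$. The loss $\ell:\mathcal A\times\{-1,1\}\to[0,1]$ is continuous, with $\ell(\cdot,1)$ nonincreasing and $\ell(\cdot,-1)$ nondecreasing. This covers the zero-one loss on $\{-1,1\}$ and, after scaling, the squared loss on $[-1,1]$ and the truncated hinge and logistic losses. A *predictor* is a Borel map $f:\mathcal X\to\mathcal A$, and $\ell_f(x,y)=\ell(f(x),y)$.

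Random costs and protocols are taken to be jointly measurable. Probabilities and expectations involving suprema are outer ones.

### 3.2 Multi-index models and Mahalanobis costs

Fix $r\ge1$ and a Borel function $\eta:\mathbb R^r\to[0,1]$. A *frame* is a matrix $U\in\mathbb R^{d\times r}$ with orthonormal columns. Under $P_U$,

$$X\sim\gamma_d=N(0,I_d),\qquad P_U(Y=1\mid X)=\eta(U^TX).$$

The risk of a predictor is $R_U(f)=\mathbb E_{P_U}\ell_f$. For a subspace $F$ with orthogonal projection $\Pi_F$, the Mahalanobis cost with matrix $\Pi_F$ is

$$c_F\big((x,y),(x',y')\big)=|\Pi_F(x-x')|^2+\infty\cdot\mathbf 1\{y\ne y'\}.$$

We write $V_F$ for (1) with this cost.

Put $M_F=U^T\Pi_FU$, and let $G,G'$ be independent $N(0,I_r)$ vectors. For $0\preceq M\preceq I$ and a concave 1-Lipschitz function $H$ on $[0,1]$, define

$$\eta_M(s)=\mathbb E\,\eta\big(s+(I-M)^{1/2}G\big),\qquad \rho_H(M)=\mathbb E\,H\big(\eta_M(M^{1/2}G')\big).$$

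Then $\rho_H(M_F)=\mathbb E\,H(P_U(Y=1\mid\Pi_FX))$. We drop the subscript when

$$H(p)=\min_{a\in\mathcal A}\{p\,\ell(a,1)+(1-p)\,\ell(a,-1)\}. \tag{3}$$

Thus $\rho(M_F)$ is the best risk of a function of $\Pi_FX$. In particular, $\rho(I)$ is the Bayes risk and $\rho(0)$ is the risk of the best constant.

If $\eta$ is $L$-Lipschitz, the operator inequality $\|A^{1/2}-B^{1/2}\|\le\|A-B\|^{1/2}$ gives

$$|\rho_H(M)-\rho_H(M')|\le 2L\sqrt{r\|M-M'\|}. \tag{4}$$

Changing $\eta$ by $\varepsilon$ in $L^1(\gamma_r)$ changes all risks, and $\rho_H$, by at most $\varepsilon$. Lipschitz functions are dense in $L^1(\gamma_r)$, so $\rho_H$ is continuous for every $\eta$.

### 3.3 Protocols

A *protocol* is a finite binary tree with outputs at its leaves, whose internal nodes belong to Alice or to Bob. At each of Bob's nodes, a fixed Borel function of $x\in\mathcal X$ selects a child. A strategy of Alice selects a child at each of her nodes, and so defines a map from $x$ to an output. We say that this map is *computed* by the protocol.

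For a leaf $w$, let $B_w$ be the set of $x$ consistent with Bob's moves on the path to $w$. These sets do not depend on Alice's strategy. For each strategy, the sets $B_w$ of the leaves consistent with it partition $\mathcal X$, and the computed map is constant on each of them.

## 4. Data-Driven Cost Selection and Mahalanobis Costs

Our main result holds for every cost and every data set. All proofs are in the appendices.

**Theorem 1 (Reduction of an Arbitrary Cost to a List).** *For every $\varepsilon>0$ there is $C=C(\varepsilon,r,\eta)$ with the following property. Let $d\ge r$ and $n\ge2$, let $c$ be any cost, and let $x_1,\dots,x_n\in\mathbb R^d$. There is a list $\mathcal L$ of at most $\exp(C\log^2n)$ subspaces of dimension $r$ such that, for all labels $y_1,\dots,y_n$, all $\delta>0$ and every predictor $f$, some predictor $g$ satisfies*

$$V(g)\le V(f)\qquad\text{and}\qquad R_U(g)\ge\min_{F\in\mathcal L}\rho(M_F)-\varepsilon\quad\text{for every frame }U. \tag{5}$$

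This limits both kinds of guarantee. If $P_U\in\mathcal U_{c,\delta}(P_n)$, then $V(f)\ge V(g)\ge R_U(g)$, so no predictor has a certificate below the bound in (5). For any radius, if $f$ minimizes or nearly minimizes (1) over all predictors, then so does $g$.

Conversely, Mahalanobis costs attain the value of any list. This is a uniform convergence statement, in the spirit of Niles-Weed and Rigollet (2022).

**Theorem 2 (Mahalanobis Costs Attain the List).** *Let the data be i.i.d. from $P_U$, let $n/d\to\infty$, and take $\delta=r(d/n)^{1/(4r)}$. Simultaneously for all $r$-dimensional subspaces $F$ and all predictors $f$,*

$$R_U(f)\le V_F(f)+o_P(1),\qquad \inf_{f'}V_F(f')\le\rho(M_F)+o_P(1). \tag{6}$$

*Hence, if $(\hat F,\hat f)$ minimizes $V_F(f)$ up to $o(1)$ over $F\in\mathcal L$ and all $f$, then both the risk and the robust value of $\hat f$ are at most $\inf_{F\in\mathcal L}\rho(M_F)+o_P(1)$. The family $\mathcal L$ may depend on the data.*

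We can now measure how much a cost has to learn. A *menu* is a finite family of label-blind costs. The learner may use the labels in any way to pick a member and a radius. Define

$$J(M)=-\tfrac12\log\det(I-M),\qquad D(\tau)=\min\{\rho(M):0\preceq M\preceq I,\ J(M)\le\tau\}.$$

**Theorem 3 (Exact Value of Cost Selection).** *Fix $\tau\ge0$.*

*(a) For every $\varepsilon>0$ there is $\kappa>0$ such that the following holds for large $d$ and $2\le n\le e^{\kappa\sqrt d}$. Fix any covariates and any menu of at most $e^{\tau d}$ costs. Let $U$ be any frame outside a certain set of uniform measure at most $e^{-\kappa d}$. Then for every cost on the menu, all labels, all $\delta>0$ and every $f$, there is $g$ with*

$$V(g)\le V(f),\qquad R_U(g)\ge D(\tau)-\varepsilon.$$

*(b) Let $d\to\infty$ and $n/d\to\infty$, and let $\mathcal L$ consist of $\lfloor e^{\tau d}\rfloor$ independent uniformly random $r$-dimensional subspaces. Then the estimator of Theorem 2 has risk and robust value at most $D(\tau)+o_P(1)$.*

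For $r=1$, $\eta(t)=\mathbf 1\{t>0\}$ and the zero-one loss, $\rho(M)=\pi^{-1}\arccos\sqrt M$. This gives (2).

For linear logistic regression, the model in the experiments of Blanchet et al., the conclusion reaches every solution.

**Corollary 1 (Collapse of Robust Logistic Regression).** *Assume $0<\eta<1$ and $\mathbb E\eta(G)=1/2$, as in a logistic model with fixed signal strength and no intercept. Let $U$ be uniformly distributed, $d\to\infty$ and $\log n=o(\sqrt d)$. Suppose the cost is selected from a menu of size $e^{o(d)}$, and that $\mathcal U_{c,\delta}(P_n)$ contains $P_U$ with probability tending to one. Then every minimizer $\hat\beta$ of*

$$\sup_{Q\in\mathcal U_{c,\delta}(P_n)}\mathbb E_Q\log\big(1+e^{-Y\beta^TX}\big)$$

*satisfies $|\hat\beta|\to0$ in probability.*

## 5. Finding the Cost by Metric Learning

Taking $\mathcal L$ to be all subspaces in Theorem 2 attains the Bayes risk, but requires a nonconvex search. For a single index, a convex program suffices. Following Xing et al. (2002), Blanchet et al. solve

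$$\min_{\Lambda\succeq0}\sum_{\{i,j\}\in\mathcal M}(X_i-X_j)^T\Lambda(X_i-X_j)\quad\text{s.t.}\quad\sum_{\{i,j\}\in\mathcal N}(X_i-X_j)^T\Lambda(X_i-X_j)\ge1. \tag{7}$$

We let $\mathcal M$ contain all pairs with equal labels and $\mathcal N$ all pairs with different labels. This is their $k$-nearest-neighbor rule with $k=n-1$, and it makes (7) a version of Fisher's discriminant.

**Theorem 4 (Metric Learning Attains the Bayes Risk).** *Let $r=1$, and assume $\mathbb E Y=0$ and $\mathbb E[Y\,U^TX]\neq0$. If $n/d\to\infty$, then (7) has a unique solution with probability tending to one. Normalize it to trace one, and use the resulting Mahalanobis cost with $\delta=(d/n)^{1/4}$. Every $o(1)$-minimizer of (1) over all predictors then has risk and robust value converging in probability to the Bayes risk.*

Under these assumptions, any sample size with $n/d\to\infty$ suffices for the learned cost. By Theorem 3(a), every label-blind cost needs $e^{\Omega(\sqrt d)}$ samples to guarantee any fixed improvement over a constant predictor.

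## 6. Label-Blind Costs for General Distributions

Consider the zero-one loss. Let $\mu$ be an atomless law on $\mathcal X$, and let $\mathcal P$ be any family of laws on $\mathcal Z$ with covariate law $\mu$. Write $R_P$ for the risk under $P$ and $R_P^*$ for the Bayes risk. The risk of the worst solution of (1) is

$$W_P=\lim_{s\downarrow0}\ \sup\{R_P(f):V(f)\le\inf V+s\}.$$

Let $n^*(\varepsilon)$ be the least $n\ge2$ for which some label-blind cost and some rule for choosing $\delta$ achieve $\mathbb E W_P\le R_P^*+\varepsilon$ for all $P\in\mathcal P$.

Let $k^*(\varepsilon)$ be the least $k$ for which a random protocol of depth at most $k$ achieves $\mathbb E\min_gR_P(g)\le R_P^*+\varepsilon$ for all $P\in\mathcal P$. The minimum is over the classifiers computed by the protocol. This is the public-coin communication complexity of predicting $Y$ when Alice knows $P$ and Bob knows $X$.

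**Theorem 5 (Characterization of Label-Blind DRO).** *There is a universal constant $C$ such that, for $0<\varepsilon\le1/2$,*

$$k^*(2\varepsilon)\le C\log^2\frac{n^*(\varepsilon)}\varepsilon,\qquad n^*(2\varepsilon)\le\Big\lceil\frac{4\cdot8^{k^*(\varepsilon)}}{\varepsilon^2}\Big\rceil.$$

Thus label-blind DRO learns a sequence of families to every fixed accuracy from quasi-polynomially many samples exactly when the corresponding communication complexity is polylogarithmic.

**Theorem 6 (Halfspaces).** *Let $\mathcal P$ be the family of noiseless homogeneous halfspaces under $\gamma_d$, and fix $\varepsilon\in(0,1/2)$. There are $\kappa,C>0$ such that, for large $d$,*

$$\exp(\kappa d^{1/2})\le n^*(\varepsilon)\le\exp(Cd^{0.86}).$$

In particular, $\log^2n$ in Theorem 1 cannot be replaced by $\log n$, and Theorem 3(a) does not extend to all $n=e^{o(d)}$.

## 7. Conclusion and Discussion

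In Gaussian multi-index models, the guarantee of a transport uncertainty set is governed by the directions already encoded in its cost. Learning the cost is necessary, Mahalanobis costs are sufficient, and $D(\tau)$ is the exact return on the information that the cost takes from the labels.

The lower bounds do not apply when one both gives up containing the true law and restricts the predictors, or breaks ties with a separate regularizer. Ordinary logistic regression, for instance, learns from its model class alone.

Two questions remain open. One is the exact exponent in Theorem 6. The other is whether Theorem 4 holds for sparse nearest-neighbor graphs.

## Appendix A. Proof of Theorem 1

The proof rests on three lemmas. The first is the halving protocol of Yannakakis (1991), in the form we need.

**Lemma 1.** *Let $\mathcal S$ be a family of at most $s$ Borel sets, $s\ge2$. There is a protocol of depth $O(\log^2s)$ with the following property. If Alice holds subfamilies $\mathcal S_+,\mathcal S_-\subset\mathcal S$ whose unions are disjoint and Bob holds $x$, the protocol ends with a true assertion, either "$x\notin\bigcup\mathcal S_+$" or "$x\notin\bigcup\mathcal S_-$".*

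*Proof.* The players maintain a family of live sets, initially $\mathcal S$. It always includes every member of $\mathcal S_-$ that contains $x$. Call a member of $\mathcal S$ *heavy* if it meets at least half of the live sets. Each round applies the first available rule.

1. If no set is live, assert $x\notin\bigcup\mathcal S_-$.
2. If $\mathcal S_+$ has a heavy member, Alice names one. The live sets that meet it are deleted. None of them belongs to $\mathcal S_-$.
3. If $x$ lies in a member of $\mathcal S$ that is not heavy, Bob names the first such set. The live sets that miss it are deleted. None of them contains $x$.
4. Otherwise every member containing $x$ is heavy and no member of $\mathcal S_+$ is heavy. Assert $x\notin\bigcup\mathcal S_+$.

Rules 2 and 3 at least halve the number of live sets, and each round uses $O(\log s)$ bits. ∎

**Lemma 2.** *Let $\mu$ be a law on $\mathcal X$ and $0<\varepsilon\le1/2$. For every cost $c$ and all $x_1,\dots,x_n$ there is a protocol of depth $O(\varepsilon^{-1}\log^2(n/\varepsilon))$ with the following property. For all labels, all $\delta>0$ and every $f$, there are a predictor $g$ and a predictor $g_0$ computed by the protocol such that*

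$$\sup_{Q\in\mathcal U_{c,\delta}(P_n)}\mathbb E_Q\max(\ell_f,\ell_g)=V(f), \tag{8}$$

$$\mu\big\{x:\max_y|\ell_g(x,y)-\ell_{g_0}(x,y)|>\varepsilon\big\}\le\varepsilon. \tag{9}$$

*For the zero-one loss the depth is $O(\log^2(n/\varepsilon))$.*

*Proof. Step 1: objects fixed before the labels.* The function $\ell(a,-1)-\ell(a,1)$ is nondecreasing with values in $[-1,1]$, and its increments bound those of both losses. Cut its range into intervals of length $\varepsilon$. This partitions $\mathcal A$ into nonempty consecutive pieces $\mathcal A_1<\dots<\mathcal A_K$, on each of which both losses vary by at most $\varepsilon$. Here $K\le1+2/\varepsilon$, and $K=2$ for the zero-one loss. Fix $a_j\in\mathcal A_j$, and put $\zeta=\varepsilon/(2nK)$.

For each $i$ and each pair of labels $y',y$, consider the sets

$$\{x:c((x_i,y'),(x,y))\in T\},$$

where $T$ ranges over the initial segments of $[0,\infty)$. These sets form a chain under inclusion. For each integer $0\le m\le1/\zeta$, intersect all members of the chain of $\mu$-measure at least $m\zeta$, if there are any. This intersection is a member of the chain. It equals a countable decreasing intersection of those members, so its measure is at least $m\zeta$.

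Let $\mathcal S$ collect these intersections over all $4n$ chains. Then $|\mathcal S|\le4n(1+1/\zeta)$, and every member $A$ of a chain contains some $A'\in\mathcal S$ with $\mu(A\setminus A')\le\zeta$.

The protocol runs Lemma 1 for $\mathcal S$ once for each $j=1,\dots,K-1$. It outputs $a_j$, where $j$ is the first run that asserts "$x\notin\bigcup\mathcal S_+$", or $j=K$ if there is no such run. Its depth is as claimed.

*Step 2: duality.* Fix the labels, $\delta$ and $f$. We give the short finite-sample case of the duality of Blanchet and Murthy (2019). As a function of the radius, $V(f)$ is concave and nondecreasing on $[0,\infty)$. Let $\lambda\ge0$ be a supergradient at $\delta$, and set

$$t_i=\sup_{z:\,c(z_i,z)<\infty}\{\ell_f(z)-\lambda c(z_i,z)\},\qquad \varphi(z)=\min_{i:\,c(z_i,z)<\infty}\{t_i+\lambda c(z_i,z)\},$$

with $\min\emptyset=\infty$. Clearly $\ell_f\le\varphi$.

If points $z_i'$ have finite average cost $\delta'=n^{-1}\sum_ic(z_i,z_i')$, then $n^{-1}\sum_i\ell_f(z_i')\le V(f)+\lambda(\delta'-\delta)$. Taking the supremum over the $z_i'$ gives $\lambda\delta+n^{-1}\sum_it_i\le V(f)$. Hence $\mathbb E_Q\varphi\le V(f)$ for every $Q\in\mathcal U_{c,\delta}(P_n)$.

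Define the Borel functions

$$f^-(x)=\min\{a\in\mathcal A:\ell(a,1)\le\varphi(x,1)\},\qquad f^+(x)=\max\{a\in\mathcal A:\ell(a,-1)\le\varphi(x,-1)\}.$$

Then $f^-\le f\le f^+$. Every predictor $g$ between $f^-$ and $f^+$ has $\ell_g\le\varphi$, and therefore satisfies (8).

*Step 3: Alice's strategy.* Write $\mathcal A_{\le j}=\mathcal A_1\cup\dots\cup\mathcal A_j$. For $j<K$, the sets

$$E_j^+=\{f^-\notin\mathcal A_{\le j}\},\qquad E_j^-=\{f^+\in\mathcal A_{\le j}\}$$

are disjoint, because $f^-\le f^+$. A point $x$ lies in $E_j^+$ exactly when, for some $i$, the number $c(z_i,(x,1))$ belongs to the initial segment

$$\{s\in[0,\infty):t_i+\lambda s<\ell(a,1)\text{ for all }a\in\mathcal A_{\le j}\}.$$

So $E_j^+$ is a union of $n$ chain members. By symmetry, so is $E_j^-$.

Replace each of these members by its inner approximation in $\mathcal S$. This gives the families $\mathcal S_+,\mathcal S_-$ that Alice uses in run $j$, and their unions are still disjoint. The parts removed, over all $j$, have total measure at most $2nK\zeta=\varepsilon$.

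Let $g_0$ be the predictor computed by this strategy, and let $g$ be the pointwise median of $f^-,g_0,f^+$. Then (8) holds. Suppose $x$ is outside the removed parts and $g_0(x)=a_j$. If $j<K$ then $x\notin E_j^+$, and if $j>1$ then $x\notin E_{j-1}^-$. Thus $f^-(x)$ lies in a piece of index at most $j$, and $f^+(x)$ lies in a piece of index at least $j$. It follows that $g(x)\in\mathcal A_j$, which proves (9). ∎

**Lemma 3.** *For every $\varepsilon>0$ there is $C=C(\varepsilon,r,\eta)$ with the following property. Let $\mathcal B$ be a family of at most $N$ Borel subsets of $\mathbb R^d$, $N\ge2$. There is a list $\mathcal L$ of at most $N^C$ subspaces of dimension $r$ such that*

$$\sum_{B\in\mathcal C}\gamma_d(B)\,H\big(P_U(Y=1\mid X\in B)\big)\ge\min_{F\in\mathcal L}\rho_H(M_F)-\varepsilon \tag{10}$$

*for every frame $U$, every partition $\mathcal C\subset\mathcal B$ of $\mathbb R^d$, and every concave 1-Lipschitz $H$.*

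*Proof.* By approximation in $L^1(\gamma_r)$, we may assume that $\eta$ is $L$-Lipschitz. By adding a constant, we may assume $0\le H\le1$. Let $\alpha\in(0,1)$ be a number to be chosen in terms of $\varepsilon,L,r$ only. Call $B\in\mathcal B$ *large* if $\gamma_d(B)\ge\alpha/N$. The other sets have total measure at most $\alpha$. We may assume that a large set exists, since otherwise there is no partition.

*Step 1: a subspace for each large set.* For a subspace $E$, let $h_B(E)$ be the relative entropy of the law of $\Pi_EX$, given $X\in B$, with respect to the standard Gaussian law on $E$. By data processing,

$$0\le h_B(E)\le\log(1/\gamma_d(B))\le\log(N/\alpha).$$

Start from any $r$-dimensional $E$. As long as some $E'\supset E$ with $\dim E'\le\dim E+r$ has $h_B(E')>h_B(E)+\alpha^2$, replace $E$ by $E'$. The process ends at a subspace $E_B$ of dimension at most

$$m=r+r\alpha^{-2}\log(N/\alpha).$$

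Given $U$, take $E'=E_B+\operatorname{range}(U)$. By the chain rule, $h_B(E')-h_B(E_B)$ is the relative entropy of the conditional law of $\Pi_{E'}X$ with respect to a product law. The factors are the conditional law of $\Pi_{E_B}X$ and the standard Gaussian law on $E'\cap E_B^\perp$. This difference is at most $\alpha^2$. By Pinsker's inequality, the law of $U^TX$ given $X\in B$ is within total variation $\alpha$ of the law of

$$S_B+(I-M_B)^{1/2}G. \tag{11}$$

Here $M_B=U^T\Pi_{E_B}U$, and $S_B$ has the conditional law of $U^T\Pi_{E_B}X$ and is independent of $G,G'$.

*Step 2: the list.* Fix an $\alpha$-net $v_1,\dots,v_q$ of the unit sphere of $\mathbb R^r$, with $q\le(3/\alpha)^r$. Consider all sums $E=E_{B_1}+\dots+E_{B_q}$ over $q$-tuples of large sets. For each sum, choose an $\alpha$-net of its $r$-dimensional subspaces in the metric $\|\Pi_F-\Pi_{F'}\|$. The volume bound for frames gives such a net with at most $(5/\alpha)^{rqm}$ members. Let $\mathcal L$ be the union of these nets. Then

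$$|\mathcal L|\le N^q(5/\alpha)^{rqm}\le N^C.$$

Now fix $U$. For each $j$, choose a large set $B_j$ maximizing $v_j^TM_Bv_j$. Let $E$ be the corresponding sum, and put $M=U^T\Pi_EU$. For every large $B$ and every $j$ we have $v_j^T(M_B-M)v_j\le0$. Since $\|M_B-M\|\le1$, this gives

$$M_B\preceq M+2\alpha I. \tag{12}$$

Any $r$-dimensional $F'\subset E$ containing the range of $\Pi_EU$ has $M_{F'}=M$. So some $F\in\mathcal L$ has $\|M_F-M\|\le\alpha$, and by (4),

$$\rho_H(M)\ge\min_{F\in\mathcal L}\rho_H(M_F)-2L\sqrt{r\alpha}. \tag{13}$$

*Step 3: a common Gaussian component.* For large $B$, inequality (12) lets us define

$$S_B'=S_B+(M-M_B+2\alpha I)^{1/2}G'.$$

For the other sets put $S_B'=0$. Add independent $N(0,2\alpha I)$ noise in (11). Given $X\in B$, with $B$ large, the law of $U^TX+\sqrt{2\alpha}\,G'$ is then within total variation $\alpha$ of that of $S_B'+(I-M)^{1/2}G$. Consequently

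$$\big|P_U(Y=1\mid X\in B)-\mathbb E\,\eta_M(S_B')\big|\le\alpha+L\sqrt{2\alpha r}.$$

Let $S$ be independent of $G$, with law the mixture of the laws of $S_B'$ with weights $\gamma_d(B)$, $B\in\mathcal C$. By Jensen's inequality, the left side of (10) is at least

$$\mathbb E\,H(\eta_M(S))-2\alpha-L\sqrt{2\alpha r}. \tag{14}$$

Since $\mathcal C$ is a partition, we also have

$$d_{\rm TV}\big(S+(I-M)^{1/2}G,\ N(0,(1+2\alpha)I)\big)\le2\alpha. \tag{15}$$

*Step 4: deconvolution.* We claim that (15) forces the bounded-Lipschitz distance between the law of $S$ and $N(0,M)$ to be at most some $\omega_r(\alpha)$, where $\omega_r(\alpha)\to0$ as $\alpha\to0$.

Otherwise there are $\alpha_k\to0$ and pairs $(S_k,M_k)$ satisfying (15) for which this distance stays bounded below. Pass to a subsequence with $M_k\to M_\infty$. By (15), for every $t\in\mathbb R^r$,

$$\mathbb E\,e^{it^TS_k}\cdot e^{-t^T(I-M_k)t/2}\longrightarrow e^{-|t|^2/2}.$$

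By Lévy's continuity theorem, $S_k$ converges weakly to $N(0,M_\infty)$. So does $N(0,M_k)$, which is a contradiction.

The function $H\circ\eta_M$ is $L$-Lipschitz with values in $[0,1]$. Therefore

$$\mathbb E\,H(\eta_M(S))\ge\rho_H(M)-(1+L)\,\omega_r(\alpha).$$

Combining this with (13) and (14), and choosing $\alpha$ small, proves (10). ∎

*Proof of Theorem 1.* We may assume $\varepsilon\le1$. Apply Lemma 2 with $\mu=\gamma_d$ and accuracy $\varepsilon/3$. The protocol has at most $\exp(C_\varepsilon\log^2n)$ leaves. Apply Lemma 3, with accuracy $\varepsilon/3$, to the sets $B_w$. This gives a list of the required size.

Given the labels, $\delta$ and $f$, take $g$ and $g_0$ from Lemma 2. By (8), $V(g)\le V(f)$. By (9), $R_U(g)\ge R_U(g_0)-2\varepsilon/3$. The predictor $g_0$ is constant on the cells of a partition into sets $B_w$. Its risk is therefore at least the left side of (10), with $H$ as in (3). This proves (5). ∎

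## Appendix B. Proof of Theorem 2

Put $s=(d/n)^{1/(8r)}$, so that $\delta=rs^2$. For each $F$ choose a frame $W$ spanning it. Consider the half-open cubes of the grid $s\mathbb Z^r$ that meet $[-1/s,1/s]^r$. There are $O((n/d)^{1/4})$ of them, and their union has Gaussian measure $1-o(1)$.

As $W$, the cube and the label $y_0$ vary, the events $\{W^Tx\in\text{cube},\ y=y_0\}$ form a class of VC dimension $O(d)$, since each involves $2r$ halfspaces. So $P_n$ and $P_U$ differ by $O_P(\sqrt{d/n})$ uniformly on this class (Vershynin, 2018, Section 8.3). For each $W$, the sum of the discrepancies over cubes and labels is then $O_P((d/n)^{1/4})$, with a bound that does not depend on $W$.

Hence there is $\theta_n=o_P(1)$ such that, for every $F$, we can couple $(\hat X,\hat Y)\sim P_n$ with $(X,Y)\sim P_U$ so that

$$\hat Y=Y\quad\text{and}\quad|\Pi_F(\hat X-X)|^2\le\delta \tag{16}$$

outside an event of probability at most $\theta_n$. Move the mass according to this coupling when (16) holds, and leave it in place otherwise. The resulting law belongs to $\mathcal U_{c_F,\delta}(P_n)$ and is within total variation $\theta_n$ of $P_U$. This proves the first inequality in (6).

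For the second, fix $\varepsilon>0$ and an $L$-Lipschitz function $\eta':\mathbb R^r\to[0,1]$ within $\varepsilon$ of $\eta$ in $L^1(\gamma_r)$. The function $p(z)=\mathbb E[\eta'(U^TX)\mid W^TX=z]$ is $L$-Lipschitz. Take a fixed grid in $\mathbb R^r$ whose cubes have diameter $\varepsilon/L$. On each cube, let $\psi$ equal a minimizer in (3) for the value of $p$ at the center. Then $f(x)=\psi(W^Tx)$ satisfies $R_U(f)\le\rho(M_F)+4\varepsilon$.

By Markov's inequality, any $Q\in\mathcal U_{c_F,\delta}(P_n)$ can be coupled with $P_n$ so that the labels agree and the projections are within $\delta^{1/4}$, except with probability $\sqrt\delta$. Glue this coupling to (16). If $\Gamma_\delta$ is the $(\delta^{1/4}+\sqrt\delta)$-neighborhood of the faces of the fixed grid, we obtain

$$V_F(f)\le R_U(f)+\gamma_r(\Gamma_\delta)+\sqrt\delta+\theta_n.$$

The last three terms do not depend on $F$ and tend to zero in probability. Since $\varepsilon$ is arbitrary, (6) follows. The statement about $(\hat F,\hat f)$ is immediate from (6). ∎

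## Appendix C. Proofs of Theorem 3 and Corollary 1

Let $d>2r$, let $F$ have dimension $r$, and suppose that one of $U,F$ is fixed and the other is uniform. Then $M_F$ has the matrix beta law with parameters $r/2$ and $(d-r)/2$ (Muirhead, 1982, Section 3.3). Its density on $\{0\prec M\prec I\}$ is

$$b_{d,r}\,(\det M)^{-1/2}\,e^{-(d-2r-1)J(M)},\qquad b_{d,r}\asymp d^{r^2/2}. \tag{17}$$

The factor $(\det M)^{-1/2}$ is integrable. So, for each fixed $\tau'>0$,

$$\mathbb P\big(J(M_F)>\tau'\big)\le e^{-\tau'd+O(\log d)}. \tag{18}$$

*Proof of Theorem 3.* (a) The function $\rho$ is continuous and the sets $\{J\le\tau\}$ are compact, so $D$ is right-continuous. Choose $\tau'>\tau$ with $D(\tau')\ge D(\tau)-\varepsilon/2$.

Apply Theorem 1 with accuracy $\varepsilon/2$ to each cost on the menu. The lists contain at most $\exp(\tau d+C\kappa^2d)$ subspaces in total. Take $\kappa$ with $C\kappa^2+\kappa<\tau'-\tau$. By (18) and a union bound, for large $d$ all these subspaces satisfy $J(M_F)\le\tau'$, except for a set of frames of measure at most $e^{-\kappa d}$. Outside that set, (5) gives $R_U(g)\ge D(\tau')-\varepsilon/2\ge D(\tau)-\varepsilon$.

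(b) If $\tau=0$, the claim follows from Theorem 2, because $\rho(M)\le\rho(0)=D(0)$. Let $\tau>0$ and $\varepsilon>0$, and let $M^*$ attain $D(\tau)$. Shrink $M^*$ slightly, and then add a much smaller multiple of $I$. By continuity, we obtain a nonempty open set $O\subset\{0\prec M\prec I\}$ and $\tau'<\tau$ such that $J\le\tau'$ and $\rho\le D(\tau)+\varepsilon$ on $O$.

By (17), each random subspace has $M_F\in O$ with probability at least a constant times $e^{-\tau'd}$. So some member of $\mathcal L$ has this property with probability tending to one. Theorem 2 completes the proof. ∎

*Proof of Corollary 1.* Use the bounded loss $\ell(a,y)=\frac12\min\{\log(1+e^{-ya}),2\}$ on $\mathcal A=[-\infty,\infty]$. Put $\ell_0=\frac12\log2$ and $\bar\ell(a)=\frac12(\ell(a,1)+\ell(a,-1))$. Then $\bar\ell\ge\ell_0$, with equality only at $a=0$. Comparison with $\beta=0$ shows that $f(x)=\hat\beta^Tx$ has $V(f)\le\ell_0$.

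Fix $\varepsilon\in(0,1/2]$, and apply Lemmas 2 and 3 to each cost on the menu. The lists have $e^{o(d)}$ members in total and do not depend on $U$. By (18), $\|M_F\|\to0$ in probability, uniformly over these members.

Take $H(p)=-|p-1/2|$, for which $\rho_H(0)=0$. With probability tending to one, (10) shows that the partition $\mathcal C$ associated with $g_0$ satisfies

$$\sum_{B\in\mathcal C}\gamma_d(B)\,\big|P_U(Y=1\mid X\in B)-\tfrac12\big|\le2\varepsilon.$$

Hence $R_U(g_0)\ge\mathbb E\bar\ell(g_0(X))-2\varepsilon$. Using (9) twice gives $R_U(g)\ge\mathbb E\bar\ell(g(X))-6\varepsilon$.

When $P_U$ belongs to the uncertainty set, (8) gives $R_U(g)+\mathbb E_{P_U}(\ell_f-\ell_g)_+\le\ell_0$. With $p(X)=\min\{\eta,1-\eta\}(U^TX)$, we conclude that

$$\mathbb E\Big[\bar\ell(g(X))-\ell_0+p(X)\sum_{y=\pm1}\big(\ell_f(X,y)-\ell_g(X,y)\big)_+\Big]\le6\varepsilon.$$

For $t>0$, the function

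$$(a,a')\mapsto\bar\ell(a')-\ell_0+t\sum_y\big(\ell(a,y)-\ell(a',y)\big)_+$$

is continuous and nonnegative on $\mathcal A^2$, and vanishes only at $(0,0)$. It is therefore at least some $b(t)>0$ when $|a|\ge t$. Thus

$$\gamma_d(|f|\ge t)\le6\varepsilon/b(t)+\mathbb P(p(X)<t).$$

The last term depends only on $\eta$ and $t$, and tends to zero with $t$. Choosing first $t$ and then $\varepsilon$ small shows that $f(X)\to0$ in probability. Given the data, $f(X)\sim N(0,|\hat\beta|^2)$, so $|\hat\beta|\to0$ in probability. ∎

## Appendix D. Proof of Theorem 4

Write $u=U$ and $m=\mathbb E[Yu^TX]$, so that $0<m^2\le2/\pi$. The class means are $\pm mu$, and the average of the two class covariances is $I-m^2uu^T$.

Each class-conditional law has density at most 2 with respect to $\gamma_d$, so it is sub-Gaussian with a universal constant. When $d/n\to0$, the errors of the empirical class means $\hat m_\pm$ and covariances $\hat C_\pm$ therefore tend to zero in Euclidean and operator norm (Vershynin, 2018, Chapter 4). The class sizes satisfy $n_\pm/n\to1/2$.

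Let $S_{\mathcal M}$ and $S_{\mathcal N}$ be the sums of $(X_i-X_j)(X_i-X_j)^T$ over $\mathcal M$ and $\mathcal N$. Then

$$S_{\mathcal M}=n_+^2\hat C_++n_-^2\hat C_-,\qquad S_{\mathcal N}=n_+n_-\big(\hat C_++\hat C_-+(\hat m_+-\hat m_-)(\hat m_+-\hat m_-)^T\big).$$

In operator norm,

$$2n^{-2}S_{\mathcal M}=I-m^2uu^T+o_P(1),\qquad 2n^{-2}S_{\mathcal N}=I+m^2uu^T+o_P(1).$$

Substitute $\Lambda=S_{\mathcal M}^{-1/2}\,\Gamma\,S_{\mathcal M}^{-1/2}$. Problem (7) becomes the minimization of $\operatorname{tr}\Gamma$ over $\Gamma\succeq0$ subject to $\operatorname{tr}(\Gamma A)\ge1$, where

$$A=S_{\mathcal M}^{-1/2}S_{\mathcal N}S_{\mathcal M}^{-1/2}=I+\frac{2m^2}{1-m^2}uu^T+o_P(1).$$

With probability tending to one, the top eigenvalue of $A$ is simple. Its unit eigenvector $w$ satisfies $(w^Tu)^2\to1$, and the unique optimal $\Gamma$ is a multiple of $ww^T$.

The normalized solution of (7) is thus $vv^T$, where $v$ is the unit vector along $S_{\mathcal M}^{-1/2}w$, and $(v^Tu)^2\to1$. The learned cost is $c_F$ for $F=\operatorname{span}(v)$, and $M_F\to1$ in probability. Theorem 2 and the continuity of $\rho$ give

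$$\rho(1)\le R_U(\hat f)\le V_F(\hat f)+o_P(1)\le\rho(1)+o_P(1).\qquad∎$$

## Appendix E. Proofs of Theorems 5 and 6

We first show how to build a label-blind cost from a family of sets.

**Lemma 4.** *Let $\mu$ be atomless, and let $B_1,\dots,B_N$ be Borel sets with signs $o_1,\dots,o_N\in\{-1,1\}$. Call a classifier $h$ covered if every $x$ lies in some $B_w$ on which $h\equiv o_w$. There is a label-blind cost such that, for every $\delta>0$, every $P$ with covariate law $\mu$ and every covered $h$,*

$$\mathbb E\,W_P\le R_P(h)+2N^{3/2}/\sqrt n.$$

*Proof.* Fix distinct points $p_1,\dots,p_N\in\mathcal X$, and put $B_w^\circ=B_w\setminus\{p_1,\dots,p_N\}$. Almost surely the $X_i$ are distinct from each other and from these points. Draw independent uniform indices $w_1,\dots,w_n\in\{1,\dots,N\}$.

For each $i$ and each possible label $y$, write $w=w_i$ and give cost zero to the following moves from $(X_i,y)$.

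- If $X_i\notin B_w$ or $y\ne o_w$: the move to $(X_i,-y)$.
- Otherwise: the moves to $(x,y)$ for $x\in B_w^\circ$, to $(p_w,1)$, and to $(p_v,-1)$ for each $v<w$ with $X_i\in B_v$.

Staying in place is free, and all other moves have infinite cost. The observed labels are not used. For any radius, $1-V(f)$ is the fraction of data points all of whose free destinations are correctly classified by $f$. Since $V$ takes finitely many values, $W_P$ is the supremum of the risks of its exact minimizers.

Given $f$, put

$$A=\{w:f(p_w)=1\},\qquad A'=\{w\in A:f\equiv o_w\text{ on }B_w^\circ\}.$$

Let $\chi_f(x,y,w)$ be the indicator that $w\in A'$, that $y=o_w$, and that $w$ is the first index in $A$ whose set contains $x$. Then

$$1-V(f)=\frac1n\sum_{i=1}^n\chi_f(X_i,Y_i,w_i).$$

For each $(x,y)$, at most one $w$ has $\chi_f=1$. In that case $f(x)=y$, unless $x$ is one of the points $p_v$. Therefore $N\,\mathbb E\chi_f\le1-R_P(f)$.

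Equality holds for a covered $h$, once we redefine it at the points $p_w$ so that $A$ is the set of $w$ for which the original $h$ equals $o_w$ on $B_w$. This does not change its risk.

The function $\chi_f$ depends only on $(A,A')$, so there are at most $3^N$ such functions. Let $\Delta$ be the largest deviation of their empirical means from their expectations. Hoeffding's maximal inequality gives

$$\mathbb E\Delta\le\sqrt{\log(2\cdot3^N)/(2n)}\le\sqrt{N/n}.$$

Every minimizer $f$ of $V$ satisfies

$$1-R_P(f)\ge N\,\mathbb E\chi_f\ge N\,\mathbb E\chi_h-2N\Delta=1-R_P(h)-2N\Delta.\qquad∎$$

*Proof of Theorem 5.* Take a label-blind cost that achieves $n^*(\varepsilon)$. Lemma 2 gives a random protocol of depth $O(\log^2(n^*(\varepsilon)/\varepsilon))$, whose law does not depend on $P$. If $f$ is within $s$ of minimizing $V$, then so is $g$, and (9) gives $R_P(g_0)\le R_P(g)+\varepsilon$. Letting $s\downarrow0$, we see that the best classifier computed by the protocol has risk at most $W_P+\varepsilon$. Taking expectations proves the first inequality.

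For the second, draw a protocol that achieves $k^*(\varepsilon)$. Apply Lemma 4 to its $N\le2^{k^*(\varepsilon)}$ sets $B_w$, with the outputs at the leaves as signs. Every classifier computed by the protocol is covered. For $n\ge4N^3/\varepsilon^2$, the additional error is at most $\varepsilon$. ∎

*Proof of Theorem 6.* For the lower bound, apply Theorem 3(a) with $\tau=0$ and accuracy $\varepsilon'<1/2-\varepsilon$, conditionally on the covariates and the cost. If $n\le e^{\kappa\sqrt d}$, the average of $\mathbb E W_{P_u}$ over uniform $u$ is at least $(1-e^{-\kappa d})(1/2-\varepsilon')$. This exceeds $\varepsilon$ for large $d$.

For the upper bound we use amplification, in the manner of Valiant (1984). Draw independent standard Gaussian vectors $\xi_1,\dots,\xi_{3^t}$ in $\mathbb R^d$. Let $h_u(x)$ be the value of the depth-$t$ tree of three-input majority gates on the bits

$$\operatorname{sign}(\xi_j^Tu)\operatorname{sign}(\xi_j^Tx),\qquad 1\le j\le3^t,$$

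where $\operatorname{sign}(0)=1$.

The value of a gate is certified by two of its inputs. So the value of the tree is always certified by one of $3^{2^t-1}$ subsets of $2^t$ leaves. Consider all sets obtained by fixing the signs of $\xi_j^Tx$ on such a subset, each taken with both signs $o$. This family does not depend on $u$ and has $N\le6^{2^t}$ members. Every $h_u$ is covered by it.

Given $u$ and $x\neq0$, the bits are independent with mean $(2/\pi)\arcsin(u^Tx/|x|)$. With probability at least $1-\varepsilon/4$ over $x$, this mean has absolute value at least $m_0=b_\varepsilon/\sqrt d$, for some $b_\varepsilon>0$. A majority gate maps a mean $m$ to

$$\tfrac32m\big(1-m^2/3\big),$$

which is odd and increasing on $[-1,1]$.

While $0<m\le1/2$, the iterates grow by a factor of at least $11/8$. The product of the correction factors $1-m^2/3$ is therefore bounded below, and the iterates from $m_0$ pass $1/2$ within $\log_{3/2}(1/m_0)+O(1)$ steps. They exceed $1-\varepsilon/2$ after $O_\varepsilon(1)$ further steps.

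Hence $t=\log_{3/2}\sqrt d+O_\varepsilon(1)$ ensures $\mathbb E\,R_u(h_u)\le\varepsilon/2$ for every $u$. Lemma 4 with $n=\lceil16N^3/\varepsilon^2\rceil$ then gives $\mathbb E W_{P_u}\le\varepsilon$. Finally,

$$\log n=O_\varepsilon(2^t)=O_\varepsilon\big(d^{\log2/(2\log(3/2))}\big),$$

and $\log2/(2\log(3/2))<0.86$. ∎
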